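\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{On EFX and tEFX Allocations of Additive Chores\\ with One Exceptional Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocations of indivisible chores that are envy-free up to any chore (EFX) need not exist for additive costs. We show that the failure can be confined to one agent and bounded in terms of the number $n$ of agents alone. There is a number $K=2^{O(n^4\log n)}$ such that every additive instance has a complete allocation that is exactly EFX for $n-1$ agents, while the remaining agent envies nobody after dropping any $K$ of her chores. In particular, complete and exact EF$k$X allocations exist with $k$ independent of the number of chores. For envy-freeness up to transferring any chore (tEFX), we obtain a complete allocation that is tEFX for all agents except possibly one, who holds at most $K$ chores. If all cost functions are additive and $R$-ratio-bounded and there are at least $\mathrm{poly}(n,R)$ chores, no exception is needed and a tEFX allocation exists. The corresponding statement for EFX is false.
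\end{abstract}

\section{Introduction}

Dividing unwanted tasks among people who disagree about their difficulty is a basic problem of fair division. A set $M$ of $m$ indivisible chores is to be split among a set $N$ of $n$ agents, and agent $i$ measures a bundle by a cost function $c_i$. Since the tasks have to be done, we insist on \emph{complete} allocations. A single chore already rules out envy-freeness, so one asks how small the envy can be made.

\paragraph{Envy-freeness up to \textit{any} chore (EFX).}
An allocation is EFX for agent $i$ if her envy vanishes whichever one of her chores is removed. Complete EFX allocations exist for additive costs with an identical ordering \cite{LLW}. They also exist when $n-1$ of the agents share an ordering, and when $m\le 2n$ \cite{KMS}. However, He and Tao \cite{HT} constructed additive instances without an EFX allocation for every $n\ge4$. For three additive agents the question is open; see \cite{Zhang} for the case $m\le8$.

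\paragraph{Envy-freeness up to \textit{transferring} any chore (tEFX).}
Yin and Mehta \cite{YM} considered the relaxation in which the removed chore is handed to the envied agent. They proved existence for three agents, provided that two of them have additive cost functions whose largest and smallest chore costs differ by a factor of at most two. Afshinmehr, et al.\ \cite{AADM} showed that one such agent is enough. For three unrestricted additive agents, Akrami, et al.\ \cite{ACGMM} found an allocation that is, for each agent, either tEFX or proportional. When all $n$ cost functions are additive with ratio at most two, any allocation that is envy-free up to one chore is tEFX \cite{YM}. This argument does not apply to larger ratios.

\paragraph{Guarantees for unrestricted additive costs.}
The general guarantees of the ``up to any chore'' type that we know of for complete allocations lose a multiplicative factor. Garg, et al.\ \cite{GMQ} proved that $4$-EFX allocations exist, and Garg and Murhekar \cite{GM} improved the factor to $2$. The notion EF$k$X asks that envy vanish after the removal of any $k$ of the agent's chores. Qin, et al.\ \cite{Qin} compute $(2+1/k+\eps)$-approximate EF$k$X allocations, and exact ones when $m\le 2kn$. The latter result needs $k$ to grow with the number of chores.

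\subsection{Our Contributions}

Throughout the paper, all $n$ cost functions are additive and nonnegative. The first two theorems make no further assumption. Both hold for a number $K=K(n)=2^{O(n^4\log n)}$.

\paragraph{EFX for all agents but one.}

\begin{theorem}\label{thm:efx}
Every additive instance has a complete allocation that is EFX for $n-1$ of the agents, and in which the remaining agent either holds at most $K$ chores or has envy at most $K$ times the cost of her cheapest chore. In particular, the allocation is exactly EF$K$X.
\end{theorem}

By \cite{HT}, the number $n-1$ cannot be raised to $n$ for any $n\ge4$. The guarantee for the remaining agent is essential to the statement, since otherwise she could be given everything.

\paragraph{tEFX for all agents but one, who holds few chores.}

\begin{theorem}\label{thm:tefx}
Every additive instance has a complete allocation that is tEFX for all agents except possibly one, and this agent holds at most $K$ chores.
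\end{theorem}

\paragraph{tEFX for all agents, for any ratio and sufficiently many chores.}
A cost function is \emph{$R$-ratio-bounded} if its chore costs are positive and the largest is at most $R$ times the smallest.

\begin{theorem}\label{thm:ratio}
There is an absolute constant $c$ with the following property. Let $R\ge1$, and suppose that the costs are additive and positive, with $c_i(e)\le R\,c_j(e)$ and $c_i(e)\le (nR)^{-c}\,c_i(M)$ for all agents $i,j$ and all chores $e$. Then a complete tEFX allocation exists. In particular, one exists if all cost functions are additive and $R$-ratio-bounded and $m\ge R\,(nR)^{c}$.
\end{theorem}

In this theorem tEFX cannot be replaced by EFX. Proposition~\ref{prop:noefx} adapts the example of \cite{HT} to give $23$-ratio-bounded instances with four agents, arbitrarily many chores, and no EFX allocation.

\section{Preliminaries}

In an allocation $X=(X_1,\dots,X_n)$, the \emph{envy} of agent $i$ is $c_i(X_i)-\min_j c_i(X_j)$.

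\begin{definition}
Agent $i$ is \emph{$k$-satisfied} if her envy is at most $k\,c_i(b)$ for every $b\in X_i$.
\end{definition}

By additivity, $X$ is EFX for $i$ exactly when she is $1$-satisfied. It is tEFX for $i$, meaning that $c_i(X_i\setminus b)\le c_i(X_j\cup b)$ for all $j$ and all $b\in X_i$, exactly when she is $2$-satisfied. It is EF$k$X for $i$ if she has no envy after removing any $\min\{k,|X_i|\}$ of her chores. This holds whenever she is $k$-satisfied or $|X_i|\le k$. None of these notions changes when a cost function is multiplied by a positive number.

We assume $n\ge3$ and $m\ge n$, as otherwise an EFX allocation exists by cut-and-choose or by giving out single chores. We also assume that all costs are positive. This loses nothing: there are finitely many allocations, and the conclusions of Theorems~\ref{thm:efx} and~\ref{thm:tefx} are closed conditions on the costs.

We use three elementary tools. The first is the longest-path argument from fair division with money \cite{Aragones,HS}.

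\begin{lemma}\label{lem:money}
Consider at most $n$ agents and equally many bundles, where bundle $v$ costs agent $i$ a real amount $o_{iv}$. Suppose that in some assignment every envy is at most $E$. Then there are numbers $q_v\in[0,nE]$ and an assignment that is envy-free for the costs $o_{iv}+q_v$. If all $o_{iv}$ are integers, the $q_v$ can be taken to be integers.
\end{lemma}

\begin{proof}
Subtract $\min_v o_{iv}$ from the costs of each agent $i$. An assignment of minimum total cost then has total at most $nE$. Name the bundles after their holders in this assignment, and give the arc $i\to v$ the weight $o_{ii}-o_{iv}$. By minimality, no cycle has positive weight. Let $q_v$ be the largest weight of a path ending at $v$, the trivial path included. Then $q_v\ge q_i+o_{ii}-o_{iv}$ and $0\le q_v\le\sum_i o_{ii}\le nE$.
\end{proof}

The second is the usual rounding of a vertex of a polytope.

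\begin{lemma}\label{lem:round}
Let a set $P$ of chores, each costing every agent at most $\delta$, be divided fractionally among at most $n$ bundles. The division can be made integral so that the cost of each bundle to each agent changes by at most $n^2\delta$, and empty bundles stay empty.
\end{lemma}

\begin{proof}
The fractional divisions with the given bundle costs form a polytope, defined by nonnegativity and at most $|P|+n^2$ equations. A vertex has at most $|P|+n^2$ positive entries, so it splits at most $n^2$ chores. Give each split chore to a bundle that holds a part of it.
\end{proof}

The third turns disagreement into strict preference, in the spirit of super envy-free division \cite{Barbanel}. For a function $\pi:P\to\mathbb R$, write $c_i(\pi)=\sum_{e\in P}\pi(e)c_i(e)$. Also write $\|c_i-c_j\|_P=\sum_{e\in P}|c_i(e)-c_j(e)|$.

\begin{lemma}\label{lem:margin}
Let $N'\subseteq N$, let $c_i(P)=1$ for all $i\in N'$, and let $\beta>0$. There are functions $\pi_i:P\to[-\beta,\beta]$ with $\sum_{i\in N'}\pi_i=0$ such that, for all $i,j\in N'$,
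\[
c_i(\pi_j)\ \ge\ c_i(\pi_i)+\frac{\beta}{2n^2}\,\|c_i-c_j\|_P .
\]
\end{lemma}

\begin{proof}
For each pair $i<j$, let $S=\{e\in P:c_i(e)>c_j(e)\}$ and $g_{ij}=\mathbf 1_S-\frac12(c_i(S)+c_j(S))$. Then $|g_{ij}|\le1$ and $c_i(g_{ij})=-c_j(g_{ij})=\frac14\|c_i-c_j\|_P$. Each agent $l$ chooses, for every pair, the cheaper of $g_{ij}$ and $-g_{ij}$ according to $c_l$. Let $g_l$ be the sum of her choices. Then $|g_l|\le n^2/2$, and $c_i(g_j)\ge c_i(g_i)+\frac12\|c_i-c_j\|_P$ for all $i,j$. Subtract from each $g_l$ the average of these functions, and multiply by $\beta/n^2$.
\end{proof}

\paragraph{Constants.} The following numbers depend only on $n$:
\[
U=16n^2,\qquad L=2n^2U,\qquad B=2nL+U,\qquad C=100B^2,\qquad \eta=1/C .
\]
Given a parameter $0<\theta\le1/100$, we also put
\[
\lambda=\theta/(100n^4),\qquad \gamma=\lambda^4,\qquad \delta=\gamma/C^2 .
\]

\section{Technical Overview}

An agent who holds a very cheap chore must be almost exactly envy-free. Approximate fairness is therefore of little use by itself, and the agents need not even agree on which chores are cheap.

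Section~\ref{sec:decomp} splits the chores into three parts. The first is a set $Z$ of boundedly many large chores. The second consists of at most $n$ \emph{blocks}, each of which is negligible for some agent, though it may be very costly for others. The third, which may be absent, consists of chores that are small for everybody. On this third part the agents fall into \emph{teams}. Teammates nearly agree on every chore, and agents of different teams disagree enough for Lemma~\ref{lem:margin} to remove all envy between them.

Section~\ref{sec:team} treats a single team. We \emph{mark} the bundles that may contain arbitrarily cheap chores, and we make their holders exactly envy-free. This is possible because each agent finds at most one marked bundle competitive. We first use the team's cheapest chores to reduce the envy to a constant number of nearly equal \emph{units}. Each agent then rounds all bundle costs down to whole units, measured from her own competitive marked bundle. The rounded instance has an exactly envy-free solution by Lemma~\ref{lem:money}. Rounding costs the holder of a marked bundle nothing, and it costs any other agent at most one unit. This gives EFX with a few chores left over. Placing those chores costs a second unit, which is what tEFX allows.

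Section~\ref{sec:ratio} combines the teams and proves Theorem~\ref{thm:ratio}. Section~\ref{sec:main} places $Z$. One cannot simply hand it to an arbitrary agent. The others may envy her, and she may be the only agent for whom some block is cheap.

\section{Decomposing an Instance}\label{sec:decomp}

\begin{definition}
A \emph{frame} with parameter $\theta$ consists of a scaling of the cost functions, a partition of $N$ into \emph{teams}, a \emph{pool} $P\subseteq M$, and a \emph{tail} $T_I\subseteq M$ for each team $I$ with at least two members. These sets of chores are disjoint. We write $f_I$ for the cost function of one fixed member of $I$, and we require the following.
\begin{itemize}
\item[(F1)] For every agent $i$, $c_i(P)=1$, and $c_i(e)\le\delta$ for each chore $e$ in the pool or a tail.
\item[(F2)] If $i,j$ are teammates, then $c_i(e)\le(1+\eta)c_j(e)$ for each chore $e$ in the pool or a tail. Otherwise $\|c_i-c_j\|_P\ge\theta$.
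\item[(F3)] $\gamma\le f_I(T_I)\le3\gamma$, and $f_I(e)\le f_I(e')$ for all $e\in T_I$ and $e'\in P$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frame}
Let $\Lambda\ge1$, $0<\eps\le1/10$ and $\theta=\eps\eta/(100n^2\Lambda^4)$. Let $P_0$ be a nonempty set of chores with $c_i(e)\le\Lambda c_j(e)$ and $c_i(e)\le\frac\delta2c_i(P_0)$ for all $i,j$ and all $e\in P_0$. Then $P_0$ contains a frame with parameter $\theta$ whose pool $P$ satisfies $c_i(P_0\setminus P)\le\frac{\eps}{4\Lambda^2}c_i(P_0)$ for all $i$.
\end{lemma}

\begin{proof}
For $S\subseteq S'\subseteq P_0$, the fractions $c_i(S)/c_i(S')$ of any two agents differ by a factor of at most $\Lambda^2$.

Start with singleton teams and $P=P_0$, and keep the costs normalized to $c_i(P)=1$. Suppose that agents $i,j$ in different teams have $\|c_i-c_j\|_P<2\theta$. Merge their teams, and delete from $P$ every chore with $|c_i(e)-c_j(e)|>\frac{\eta}{8n}c_i(e)$. This deletes at most a fraction $16n\theta/\eta$ of the cost of $P$ for $i$, and at most $\Lambda^2$ times that fraction for any agent. After fewer than $n$ merges we reach a set $P_1$ on which different teams are at distance at least $2\theta$. Every agent has lost at most a fraction $0.16\,\eps/\Lambda^2$.

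For a pair $i,j$ that caused a merge, the ratio $c_i(e)/c_j(e)$ varies over $P_1$ by a factor of at most $\exp(3\eta/(8n))$. For any two teammates it therefore varies by a factor of at most $\exp(3\eta/8)\le1+\eta$.

Now go through the teams $I$ with at least two members. Move the remaining chores into $T_I$, in increasing order of $f_I$, until $f_I(T_I)\ge\gamma f_I(P_1)$. Then $f_I(T_I)\le2\gamma f_I(P_1)$. All tails together make up at most a fraction $2n\Lambda^2\gamma\le\theta/4$ of $P_1$ for any agent. Let $P$ be the rest, and normalize again. Each normalized cost vector moves by at most $\theta/2$ in the $\ell_1$ norm, so different teams stay at distance at least $\theta$. Teammates have equal totals on $P$, so their ratio is at most $1$ on some chore, and hence at most $1+\eta$ on all of $P_1$. The total fraction lost is at most $0.16\,\eps/\Lambda^2+\theta/4\le\eps/(4\Lambda^2)$. This gives the last claim and the remaining bounds in (F1) and (F3).
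\end{proof}

For Theorems~\ref{thm:efx} and~\ref{thm:tefx} we use
\begin{equation}\label{eq:eps}
G=100n^2,\qquad \eps=G^{-2n^2-2}.
\end{equation}

\begin{proposition}\label{prop:decomp}
After a scaling of the cost functions, there are disjoint sets $Z,Q\subseteq M$ with $|Z|\le K_0=2^{O(n^4\log n)}$ and $\sum_{e\in Q}\min_ic_i(e)\le\eps$, such that one of the following holds.
\begin{itemize}
\item \emph{Sparse case.} $M=Z\cup Q$, and $Z$ contains $n$ chores that each cost every agent at least $1$.
\item \emph{Dense case.} The remaining chores form the pool and tails of a frame with $\theta\le\eps/100$. For every agent, each chore of $Z$ costs at least as much as each chore of a tail.
\end{itemize}
\end{proposition}

\begin{proof}
For positive weights $w$, let the \emph{price} of $e$ be $\min_iw_ic_i(e)$, and let $\Phi(w)$ be the sum of all prices except the $n-1$ largest. The function $\Phi$ is positive, continuous and homogeneous of degree one, and $\Phi(w)\le\min_iw_ic_i(M)$. Hence it attains a maximum on $\{w:\prod_iw_i=1\}$. Scale the costs so that the maximum is attained at $w=(1,\dots,1)$ and equals $1$, and write $p(e)=\min_ic_i(e)$. Then $\Phi(w)\le(\prod_iw_i)^{1/n}$ for all $w$.

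For $d\in(0,1]$, put $\Lambda=(8n/(\eps d))^n$, take $\theta$ as in Lemma~\ref{lem:frame}, and put $t=\delta d/(4\Lambda)$ and $t'(d)=t/\Lambda^2$.

\medskip
\noindent\emph{Claim. If the chores of price at most $t'(d)$ have total price at least $d$, then the dense case holds with $|Z|\le n+1/t$.}

Let $Z=\{e:p(e)>t\}$, which has at most $n+1/t$ elements. Let $E_j=\{e:c_j(e)\ge\Lambda p(e)\}$. Lowering $w_j$ to $1/\Lambda$ does not lower any price in $E_j$. So all but the $n-1$ largest prices in $E_j$ sum to at most $\Lambda^{-1/n}$. Consequently $Q_0=\bigcup_jE_j\setminus Z$ satisfies
\[
p(Q_0)\le n\Lambda^{-1/n}+n^2t\le\eps d/4 .
\]
On $P_0=M\setminus(Z\cup Q_0)$ we have $p(e)\le c_i(e)\le\Lambda p(e)\le\delta d/4$, and $3d/4\le p(P_0)\le2$. Thus Lemma~\ref{lem:frame} applies. In the present scale its pool has $c_i(P)\ge d/2$. Let $Q$ consist of $Q_0$ and the chores of $P_0$ outside the frame. After normalizing to $c_i(P)=1$, each of these two parts contributes at most $\eps/2$ to $\sum_{e\in Q}\min_ic_i(e)$.

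Finally, return to the scale used before this normalization. We have $p(P_0\setminus P)\le\frac{\eps}{4\Lambda^2}\cdot2\Lambda\le d/4$. Hence $P$ contains a chore of price at most $t'(d)$. By (F3), every tail chore has price at most $\Lambda t'(d)$, and so it costs every agent at most $\Lambda^2t'(d)=t$. This proves the claim.

\medskip
Let $t_1=t'(1)$. If the $n$-th largest price is at most $t_1$, the claim applies with $d=1$. Otherwise $n$ chores have price above $t_1$, and we try $d=\eps t_1$. If the claim does not apply, then $Q=\{e:p(e)\le t'(d)\}$ has price below $\eps t_1$. Its complement $Z$ has at most $n+1/t'(d)$ elements and contains those $n$ chores. Dividing all costs by $t_1$ gives the sparse case.

For the bound on $|Z|$, note that $\log(1/\eps)=O(n^2\log n)$ and $\log(1/t'(d))=O\bigl(n\log(n/(\eps d))\bigr)$. We have applied $t'$ twice.
\end{proof}

\begin{lemma}\label{lem:blocks}
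There is a number $\kappa\in[\eps,G^{-2}]$ and a partition of $Q$ into nonempty \emph{blocks} with the following properties. Each block costs each agent either at most $\kappa$, in which case it is \emph{cheap} for her, or more than $G\kappa$. Every block is cheap for some agent, and no agent has two cheap blocks.
\end{lemma}

\begin{proof}
Group the chores of $Q$ by an agent for whom they cost least, and put $\kappa=\eps$. If some agent has two cheap blocks, merge them and multiply $\kappa$ by $G$. Otherwise, if some block has a cost in $(\kappa,G\kappa]$ for some agent, just multiply $\kappa$ by $G$. Every block stays cheap for someone. A step of the second kind increases the number of cheap agent--block pairs, and it is taken only when this number is between $1$ and $n$. So at most $n$ such steps occur in a row. There are fewer than $n$ merges, and the process stops within $2n^2$ steps.
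\end{proof}

\section{EFX and tEFX within a Team}\label{sec:team}

Fix a frame and a set $I$ of at least two teammates. Let $T$ and $f$ be the tail and the fixed cost function of their team. The agents of $I$ hold disjoint bundles that avoid $T$, some of which are \emph{marked}. In this section, envy refers only to these bundles.

One unmarked bundle that contains no pool chore may carry a \emph{credit} $z\ge0$, which is subtracted from its cost for every agent. All bundle costs in this section are net of the credit. A positive credit is needed only in the last case of Section~\ref{sec:main}.

\begin{proposition}\label{prop:team}
Suppose that:
\begin{itemize}
\item[(i)] every envy is at most $C\delta$;
\item[(ii)] each chore of an unmarked bundle either lies in $P$ or costs every agent at least as much as each chore of $T$;
\item[(iii)] for each agent, at most one marked bundle costs less than her own cost plus $40\gamma$.
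\end{itemize}
Let $J$ be a set of at most $B$ further chores, each costing every agent at most $\delta$. Then we can distribute $T\cup J$, move at most $B$ pool chores, lower the credit and reassign the bundles, so that no agent's cost rises by more than $20\gamma$ and whichever we choose of the following holds.
\begin{itemize}
\item[(a)] A set $J'\subseteq P\cup T$ of at most $B$ chores is left out, and all agents are $1$-satisfied. Some agent remains $3B$-satisfied if $J'$ is added to her bundle.
\item[(b)] No chore is left out, and all agents are $2$-satisfied.
\end{itemize}
If the credit is still positive at the end, its bundle has received at most $B$ chores.
\end{proposition}

The rest of this section proves the proposition. If no bundle is marked, mark one that does not carry the credit. For $i\in I$, let $F_i$ be the marked bundle singled out by (iii), or any marked bundle if there is no such bundle.

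\paragraph{Step 1: finding nearly equal chores.}
List $T$ as $e_1,e_2,\dots$ in nonincreasing order of $f$, and let $r_u=\sum_{v\ge u}f(e_v)$. Let $t$ be the first index with $r_t\le Cf(e_t)$; the last index has this property. Put $\sigma=f(e_t)\le\delta$. Since $r_1\ge\gamma=C^2\delta$, we have $t>B$. For $u<t$,
\begin{equation}\label{eq:cut}
f(e_u)<r_u/C,\qquad\text{and hence}\qquad r_u<r_{u+1}/(1-1/C).
\end{equation}
It follows that the chores $e_{t-B},\dots,e_{t-1}$, which we call \emph{candidates}, have $f$-cost between $\sigma$ and $(1+2B/C)\sigma$. Put $J$ and $e_t,e_{t+1},\dots$ into a marked bundle.

\paragraph{Step 2: reserves and units.}
Call a chore \emph{active} if it is one of $e_1,\dots,e_{t-1}$ or a pool chore in one of the bundles. By (F3), active chores have $f$-cost at least $\sigma$.

First, the agents in turn each reserve their $L$ cheapest unreserved active chores, called their \emph{low} chores. Next, the agents in turn each reserve their $L$ costliest unreserved candidates, called their \emph{high} chores. Finally, we set aside $U$ unreserved candidates as \emph{units}. There are enough candidates because $B=2nL+U$.

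A low chore costs its chooser no more than some candidate does. By (F2), every reserved chore or unit $e$ therefore satisfies
\begin{equation}\label{eq:equal}
|c_i(e)-\sigma|\le\sigma/(30B)\qquad\text{for all }i\in I .
\end{equation}
Let $\mu_i$ be the largest cost to $i$ of one of her low chores, and let $\mu_i+w_i$ be the smallest cost to her of one of her high chores. Every unreserved active chore costs her at least $\mu_i$. Every unit costs her between $\mu_i$ and $\mu_i+w_i$.

Each agent $i$ gets a \emph{bin}. For (a), it is the left-out set $J'$. For (b), it is a marked bundle other than $F_i$, if there is one. If only one bundle is marked, all agents use one fixed unmarked bundle $Y^*$ as their bin in (b).

Put the low chores of $i$ into $F_i$ and her high chores into her bin. By (ii), the following holds now and for the rest of the proof:
\begin{equation}\label{eq:clean}
\begin{gathered}
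\text{each chore of an unmarked bundle other than $Y^*$ costs $i$ at least $\mu_i$,}\\
\text{and each chore of $Y^*$ costs $i$ at least $0.99\sigma$.}
\end{gathered}
\end{equation}

\paragraph{Step 3: reducing the envy to $12\sigma$.}
We now distribute the unplaced chores of $T$, except the units, in rounds and in the listed order. Let $A$ be the $f$-cost of those that remain, and let $x$ be the largest $f$-cost among them. By \eqref{eq:cut} and \eqref{eq:equal},
\[
x\le(A+2B\sigma+C\sigma)/C\le A/C+2\sigma .
\]
We maintain that every envy is at most $A/(4n^2)$ at the start of a round. This holds initially, when $A\ge\gamma/2$ and every envy is at most $4C\delta=4\gamma/C$.

If $A>2C\sigma$, let $D$ be the shortest prefix of the remaining chores with $f(D)\ge A/2$. Otherwise let $D$ be all of them. Lemma~\ref{lem:money} gives a new assignment and numbers $q_v$ with $\sum_vq_v\le A/4$. For $\rho\ge0$, let the \emph{target} of bundle $v$ be $q_v+\rho$. For the bundle with the credit, let it be $\max\{0,q_v+\rho-z\}$ instead. Choose $\rho$ so that the targets sum to $f(D)$, and replace $z$ by $\max\{0,z-q_v-\rho\}$.

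Lay the chores of $D$ along an interval of length $f(D)$, cut it into half-open pieces whose lengths are the targets, and assign each chore to the piece containing its left end. Each bundle receives its target up to an error of $x$, and a zero target receives nothing. By (F2), the net cost of bundle $v$ to any agent of $I$ rises by $q_v+\rho$, up to an error of $x+\eta A$. Every envy is now at most $2x+2\eta A$.

If $A>2C\sigma$, this is at most $6A/C$, and chores of $f$-cost at least $A/3$ remain. So the invariant is maintained. Otherwise this was the last round, and every envy is at most $12\sigma$.

In each round the credit falls by at most $2f(D)$. Hence, over the whole proof, the cost of a bundle rises by at most $10\gamma$ and falls by at most $\gamma$. This has two consequences for an agent $i$ whose envy is at most $3\sigma$. Her cost has risen by at most $11\gamma$. Moreover, by (iii),
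\begin{equation}\label{eq:far}
\text{every marked bundle other than $F_i$ costs her at least $20\gamma$ more than her own bundle.}
\end{equation}

\paragraph{Step 4: avoiding near-ties.}
Pair the low chores of each agent $i$ with her high chores. Choose $k_i\in\{0,\dots,L\}$ uniformly and independently, and let the two chores in each of her first $k_i$ pairs exchange places. By \eqref{eq:equal}, every envy stays below $13\sigma$. We claim that, for some choice,
\begin{equation}\label{eq:generic}
\operatorname{dist}\bigl(c_i(Y)-c_i(F_i),\ \mu_i\mathbb Z\bigr)\ \ge\ Uw_i
\qquad\text{for all $i\in I$ and all unmarked bundles $Y$.}
\end{equation}
Fix $i$, $Y$, and all $k_j$ with $j\ne i$. We may assume $w_i>0$. Each increment of $k_i$ lowers $c_i(Y)-c_i(F_i)$ by at least $w_i$. By \eqref{eq:equal}, both the total range of this difference and $Uw_i$ are at most $\sigma/15$. So it can come within $Uw_i$ of only one multiple of $\mu_i$, and at most $2U$ values of $k_i$ violate \eqref{eq:generic}. The probability of any violation is at most $2n^2U/(L+1)<1$. Fix a choice that satisfies \eqref{eq:generic}.

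\paragraph{Step 5: an integer instance.}
Denote the current bundles by $Y_v$, and put $\phi_i=c_i(F_i)$ and
\[
o_{iv}=\bigl\lfloor (c_i(Y_v)-\phi_i)/\mu_i\bigr\rfloor .
\]
For these integer costs every envy is at most $16$. Lemma~\ref{lem:money} gives integers $x_v\ge0$ with $\sum_vx_v\le16n^2=U$, and an assignment that is envy-free for the costs $o_{iv}+x_v$. Add $x_v$ units to bundle $v$.

Put $\ell_i=\phi_i+\mu_i\min_u(o_{iu}+x_u)$ and $d_{iv}=o_{iv}+x_v-\min_u(o_{iu}+x_u)$. We say that $i$ \emph{demands} bundle $v$ if $d_{iv}=0$; every agent demands her own bundle. The units in bundle $v$ cost $i$ between $x_v\mu_i$ and $x_v\mu_i+Uw_i$. Together with \eqref{eq:generic}, this gives the following bounds for the new bundles:
\begin{align}
\ell_i+d_{iv}\mu_i\ &\le\ c_i(Y_v)\ \le\ \ell_i+d_{iv}\mu_i+Uw_i &&\text{if }Y_v=F_i,\label{eq:marked}\\
\ell_i+d_{iv}\mu_i+Uw_i\ &\le\ c_i(Y_v)\ \le\ \ell_i+(d_{iv}+1)\mu_i &&\text{if $Y_v$ is unmarked.}\label{eq:unmarked}
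\end{align}
Also, every bundle costs $i$ at least $\ell_i$, and a demanded bundle costs her at most $\ell_i+2\sigma$. We conclude the following.
\begin{itemize}
\item If $i$ holds a marked bundle, then by \eqref{eq:far} it is $F_i$. By \eqref{eq:far}, \eqref{eq:marked} and \eqref{eq:unmarked}, she is envy-free.
\item If $i$ holds an unmarked bundle, her envy is at most $\mu_i$. By \eqref{eq:clean} she is $1$-satisfied, unless she holds $Y^*$, in which case she is $2$-satisfied.
\end{itemize}

\subsection*{Outcome (a): EFX}

Add the unused units to $J'$. There is no bundle $Y^*$ in this outcome, so all agents are $1$-satisfied. By \eqref{eq:equal} and \eqref{eq:clean}, the holder of an unmarked bundle remains $3B$-satisfied on receiving $J'$. If all bundles are marked, then by \eqref{eq:far} any agent can take $J'$ and remain envy-free.

\subsection*{Outcome (b): tEFX}

We must place the unused units. Draw an arc from each bundle to every bundle that its holder demands. Let $\mathcal S$ be a strongly connected component with no outgoing arc. If at least $|\mathcal S|$ units remain, add one to each bundle of $\mathcal S$. The assignment stays envy-free for the integer costs. We update $x_v$, $\ell_i$, $d_{iv}$ and $\mathcal S$, and repeat.

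When fewer than $|\mathcal S|$ units remain, freeze the numbers $\ell_i$ and the demands. Give the remaining units to distinct bundles of $\mathcal S$. Serve the unmarked bundles first, with $Y^*$ last among them, and then the marked ones. For a served bundle, \eqref{eq:marked} and \eqref{eq:unmarked} hold with $d_{iv}+1$ in place of $d_{iv}$.

The holders of unserved bundles are not harmed. The holder $i$ of a served unmarked bundle has envy at most $2\mu_i$, so she is $2$-satisfied unless her bundle is $Y^*$. The holder $i$ of a served marked bundle pays at most $\ell_i+\mu_i+Uw_i$. In that case every unmarked bundle has been served or is not demanded by her, so she is still envy-free.

It remains to treat the case in which $Y^*$ is served. Then there is exactly one marked bundle $F$, and it is the only unserved bundle of $\mathcal S$. By strong connectivity, we can give any holder in $\mathcal S$ any bundle she demands, by rotating the bundles along a cycle. The conclusions above persist under such a rotation.

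If some holder in $\mathcal S$ demands $Y^*$ and would be $2$-satisfied with it, give it to her, and we are done. Suppose that there is no such agent. Then
\begin{equation}\label{eq:high}
c_i(Y^*)\ge\ell_i+1.9\sigma\qquad\text{for every holder $i$ in $\mathcal S$.}
\end{equation}
Indeed, this follows from \eqref{eq:clean} if she demands $Y^*$, and from \eqref{eq:unmarked} if she does not.

Let $j$ hold $Y^*$, and let $b$ be her cheapest chore in it. Her envy exceeds $2c_j(b)$ and is at most $2\mu_j$. Thus $c_j(b)<\mu_j$, so $b$ is a reserved chore and satisfies \eqref{eq:equal}. Every bundle other than $F$ costs $j$ at least $\ell_j+\mu_j+Uw_j$. Her cheapest bundle is therefore $F$, and it costs her less than $\ell_j+\mu_j$, so she demands it.

Move $b$ from $Y^*$ to $F$, and rotate so that $j$ receives $F\cup b$. We check all agents.
\begin{itemize}
\item Agent $j$ is envy-free, because $c_j(F\cup b)<c_j(Y^*\setminus b)$ and $c_j(F\cup b)\le\ell_j+Uw_j+\mu_j$.
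\item For any other holder $i$ in $\mathcal S$, every bundle still costs at least $\ell_i$, by \eqref{eq:high}. Her envy is at most $2\mu_i$, and it is at most $1.1\sigma$ if she now holds $Y^*\setminus b$.
\item A holder $i$ outside $\mathcal S$ pays at most $\ell_i+\mu_i$, and every bundle costs her at least $\ell_i-0.1\sigma$.
\end{itemize}
By \eqref{eq:clean}, all agents are $2$-satisfied.

Finally, in either outcome, a bundle whose credit is still positive received nothing in Step~3. It has received only reserved chores and units, at most $B$ in all. This completes the proof of Proposition~\ref{prop:team}.\qed

\section{tEFX Existence for Ratio-bounded Costs and Many Chores}\label{sec:ratio}

Fix a frame, and let $N'$ consist of all agents or of all agents but one. A \emph{plan} for $N'$ gives each $i\in N'$ a \emph{kernel} $H_i$ and a \emph{share} $s_i$ of the pool. The kernels are disjoint sets of chores outside the frame, and the shares sum to $1$. Some kernels are marked. We require that each chore of an unmarked kernel costs every agent at least as much as each tail chore. The \emph{planned cost} of $j$'s bundle to agent $i$ is $c_i(H_j)+s_j$.

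\begin{definition}
A plan is \emph{$\beta$-good} if all shares are at least $\beta$ and the planned costs satisfy the following.
\begin{itemize}
\item No agent envies a teammate, and no agent envies anyone else by more than $\lambda\beta$.
\item For each agent, at most one marked bundle costs less than her own cost plus $\theta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:plan}
Given a $\beta$-good plan with $\beta\ge\lambda^3$, the kernels, the pool and the tails can be allocated to $N'$ in each of the following ways.
\begin{itemize}
\item[(a)] A set $J$ of at most $B$ chores is left out, and all agents of $N'$ are $1$-satisfied. Some agent remains $3B$-satisfied if she also takes $J$.
\item[(b)] No chore is left out, and all agents of $N'$ are $2$-satisfied.
\end{itemize}
Each agent pays at most her planned cost plus $25\gamma$. If $N'$ meets at least two teams, she pays at most her planned cost plus $25\gamma-50n\lambda\beta$.
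\end{proposition}

\begin{proof}
Take the functions $\pi_i$ of Lemma~\ref{lem:margin}, and give $i$ the fraction $s_i+\pi_i(e)$ of each $e\in P$. We have $c_i(\pi_j)\ge c_i(\pi_i)$ for all $j$. If $j$ is in another team, the difference is at least $\beta\theta/(2n^2)=50n^2\lambda\beta$. Since $\sum_jc_i(\pi_j)=0$, it follows that $c_i(\pi_i)\le0$, and that $c_i(\pi_i)\le-50n\lambda\beta$ if $N'$ meets two teams.

Round by Lemma~\ref{lem:round}. Within each team, conditions (i)--(iii) of Proposition~\ref{prop:team} now hold. Since $\lambda\beta\ge\gamma$, each agent prefers her own bundle by at least $100\gamma$ to every bundle of another team.

Process the teams one after another, using Proposition~\ref{prop:team} without a credit. For (a), pass the chores left out by one team to the next team as its set $J$. If a team has just one agent in $N'$, she simply takes the passed chores and the team's tail, if there is one. No agent's cost rises by more than $20\gamma$. No bundle's cost falls by more than $B\delta\le\gamma$ for any agent, and the last left-out set costs at most $\gamma$. Hence no envy arises between teams.
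\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Apply Lemma~\ref{lem:frame} with $P_0=M$, $\Lambda=R$ and $\eps=1/(4n^2)$. Here $1/\delta$ is polynomial in $n$ and $R$, so the hypothesis of the lemma holds for a suitable constant $c$. The set $Q$ of chores outside the frame has $\sum_{e\in Q}\min_ic_i(e)\le\eps$.

For a set $W$, put $o(W)=\min_ic_i(W)$, and call $W$ \emph{near} for $i$ if $c_i(W)<o(W)+\eps$. Group the chores of $Q$ by an agent for whom they cost least. While some agent has two near groups, merge them. Each merge raises $\sum_Wo(W)$ by at most $2\eps$, so this sum ends at most $2n\eps=1/(2n)$.

Give each group $W$, as a marked kernel, to an agent who attains $o(W)$. These agents are distinct. All other kernels are empty and unmarked. Put $s_i=\rho-o(H_i)$, where $\rho\ge1/n$ is chosen to make the shares sum to $1$. Every agent plans to pay $\rho$, and every bundle costs her at least $\rho$. All marked bundles but at most one cost her at least $\rho+\eps$. The plan is $\frac1{2n}$-good, and Proposition~\ref{prop:plan}(b) gives a complete tEFX allocation.

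If all cost functions are $R$-ratio-bounded, scale them so that all chore costs lie in $[1,R]$. Then $c_i(e)\le Rc_j(e)$ and $c_i(e)\le(R/m)c_i(M)$, which gives the last statement.
\end{proof}

The next example is that of He and Tao \cite{HT}, and the argument follows theirs. We change the numbers so that it survives the addition of large chores.

\begin{proposition}\label{prop:noefx}
For every $k\ge0$, there is an instance with four additive $23$-ratio-bounded cost functions and $4k+13$ chores that has no complete EFX allocation.
\end{proposition}

\begin{proof}
There are $4k+3$ large chores, each costing everybody $23$. There are also ten small chores, five red and five blue. Agents $1$ and $2$ pay $1$ for a red chore and $8$ for a blue one. Agents $3$ and $4$ pay $8$ for a red chore and $1$ for a blue one.

Suppose that $X$ is EFX. Let $X_j$ contain $k+a_j$ large chores, and subtract $23k$ from every bundle cost. For each agent the four costs then sum to $114$, so some bundle costs her at most $28$.

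Suppose that $a_j\ge2$. Then EFX forces $a_j=2$ and leaves no room for a small chore in $X_j$. The other three bundles must then cost $j$ at least $23$ each, but their total is $68$. Hence all $a_j\le1$, and by symmetry we may assume that $(a_1,a_2,a_3,a_4)=(0,1,1,1)$.

Suppose that $X_1$ has at most two chores of some color. Then it costs some agent $i\ne1$ at most $21$, so $i$ holds no small chore. The two remaining agents, comparing with $X_i$, hold at most one small chore each. This leaves at least three chores of each color in $X_1$, a contradiction.

So $X_1$ has at least three chores of each color, and it costs agent $1$ at least $26$ after a red chore is removed. Some other bundle has no blue chore and at most two red ones. It costs her at most $25$, which contradicts EFX.
\end{proof}

\section{EFX and tEFX Existence with One Exceptional Agent}\label{sec:main}

We prove Theorems~\ref{thm:efx} and~\ref{thm:tefx} together, with $K=K_0+3B$. Take $G$ and $\eps$ from \eqref{eq:eps}, the sets $Z$ and $Q$ from Proposition~\ref{prop:decomp}, and $\kappa$ and the blocks from Lemma~\ref{lem:blocks}. Several cases use an exchange in which one agent takes over the small chores of another and leaves her only large ones. This resembles the chore swaps of \cite{GMQ,GM}.

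\subsection{The Sparse Case}

Give each block to an agent for whom it is cheap; these agents are distinct. Suppose first that some agent gets no block. Give each such agent a chore of $Z$ that costs everybody at least $1$, and give the rest of $Z$ to one of them. The holders of blocks are envy-free, and the holders of single chores are $1$-satisfied. Both theorems follow.

Suppose now that each agent $i$ has a block $W_i$. We find an allocation in which all agents are envy-free, except possibly one who holds at most $|Z|+1$ chores.

The \emph{options} of $i$ are $Z$ and the blocks $W_j$ with $j\ne i$. Let $\tau_i\ge G\kappa$ be the least cost to her of an option. Call an option \emph{tight} for $i$ if it costs her at most $\tau_i+\kappa$. Unless stated otherwise, each agent keeps her block. An agent who pays at most $\tau_i$ does not envy any bundle that contains one of her options.

\paragraph{Case 1: $Z$ is tight for two agents.}
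Split $Z$ between them so that each part contains a chore costing everybody at least $1\ge2\kappa$. Every agent $i$ pays at most $\tau_i$, so the allocation is envy-free.

\paragraph{Case 2: some agent $i$ has only one tight option.}
She takes it, and pays at most $\tau_i+\kappa$. This is less than the cost of each of her other options. If she took $W_j$, then $j$ takes $Z$ and is the exception.

\paragraph{Case 3: a tight block can be shared.}
Suppose that $W_j$ is tight for $i$ and has a subset $S$ with $c_i(S)\ge2\kappa$. Suppose also that either $S$ is a single chore, or $c_l(S)\le\tau_l-\kappa$ for some $l\notin\{i,j\}$. Let $i$ take $W_j\setminus S$, and let $j$ take $Z$. Give $S$ to $j$ in the first situation and to $l$ in the second. Every agent other than $j$ pays at most the cost of her cheapest option, and is envy-free.

\paragraph{Case 4: none of the above.}
Let $W_j$ be tight for $i$. Each of its chores costs her less than $2\kappa$, so it has two disjoint subsets that each cost her between $2\kappa$ and $4\kappa$. Let $S_{ij}$ be their union. As Case~3 does not apply,
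\[
c_l(S_{ij})>2(\tau_l-\kappa)\ge\tau_l+2\kappa\qquad\text{for all }l\notin\{i,j\}.
\]
In particular, each block is tight for at most one agent.

Let $h$ be the agent for whom $Z$ is tight, if there is one, and give her $Z$. Otherwise let $h$ be arbitrary. In that situation give her a cheapest option $W_j$, and let $j$ be the exception, holding only $Z$.

Each of the remaining agents $i$ has two tight blocks $W_{j'}$ and $W_{j''}$. She takes $S_{ij'}$ and $S_{ij''}$ from them, and pays at most $17\kappa\le\tau_i$. Her bundle now costs every other agent $l$ at least $\tau_l+2\kappa$, because $l$ differs from one of $j'$ and $j''$. The bundles of $h$ and of the exception each contain an entire option of these agents. Hence these agents are envy-free. Agent $h$ pays at most $\tau_h+2\kappa$. If she does not hold $Z$, she pays at most $\tau_h+\kappa<c_h(Z)$. So she is envy-free as well.

\subsection{The Dense Case}

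Put $a_i=c_i(Z)$ and $\nu=1/(n-1)$, and recall that $\theta\le\kappa/100$. A kernel will be marked exactly when it contains a block. The kernels below consist only of blocks and $Z$, so the unmarked ones meet the requirement for a plan. We will mostly finish in one of two ways.
\begin{itemize}
\item We find a $\beta$-good plan for $N$, with $\beta\ge\lambda^3$, whose kernels cover $Z\cup Q$. Parts (a) and (b) of Proposition~\ref{prop:plan} then give the two theorems.
\item We \emph{set aside} an agent $h$ with the bundle $Z$, and apply Proposition~\ref{prop:plan} to a plan for $N\setminus\{h\}$ whose kernels cover $Q$. Agent $h$ also takes any left-out chores. It then suffices that every other agent $i$ pays at most $a_i$.
\end{itemize}
Call an agent a \emph{loner} if some block is cheap for her and for nobody else.

\subsubsection*{Case 1: $a^*=\min_ia_i\le\nu-3n\kappa$}

Give each block to an agent for whom it is cheap, and add $Z$ to the kernel of an agent who attains $a^*$. Let $o_{iv}$ be the cost of kernel $v$ to $i$, reduced by $a^*$ for the kernel that received $Z$. These numbers are nonnegative, and each agent's own is at most $\kappa$. Lemma~\ref{lem:money} gives an assignment and numbers $q_v\in[0,n\kappa]$.

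Give kernel $v$ the share $\rho+q_v$, again reduced by $a^*$ for the kernel with $Z$. Choose $\rho$ so that the shares sum to $1$. Every share is at least
\[
\rho-a^*\ \ge\ \frac{1-(n-1)a^*-n^2\kappa}{n}\ \ge\ \kappa .
\]
The plan is envy-free, and each agent plans to pay at most $\rho+(n+1)\kappa$. A bundle with a block that is not cheap for her costs her at least $\rho+G\kappa$. So the plan is $\kappa$-good.

\subsubsection*{Case 2: all $a_i>\nu-3n\kappa$, and at most one agent is not a loner}

Here every block belongs to a loner. Each agent $i$ has her own block $W_i$, except possibly one agent $j_0$, who has no cheap block.

We choose kernels and shares so that each agent prefers her own bundle to every other by at least $\kappa$, apart from possibly one agent whose bundle is exactly $Z$. This suffices. Round the pool by Lemma~\ref{lem:round}, and give each tail to a member of its team other than that one agent. All the other agents remain envy-free.

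Let $h$ minimize $a_i$. Unless stated otherwise, each agent holds her block and the share $\nu$.

\paragraph{Case 2.1: $a_h\le\nu+8\kappa$.}
Agent $h$ takes $Z$ in place of her share. If $j_0$ exists, move a share of $10n\kappa$ to her from an agent other than $h$ and $j_0$. Then $j_0$ pays at most $\nu+(10n+8)\kappa$, and every other agent pays at most $\nu+9\kappa$. The bundle of $j_0$ costs everybody at least $\nu+7n\kappa$. A bundle with another agent's block costs at least $\nu-10n\kappa+G\kappa$. The required margins hold.

\paragraph{Case 2.2: $a_h>\nu+8\kappa$, and $j_0$ exists.}
Let the bundle of $j_0$ be exactly $Z$. Every other agent pays at most $\nu+\kappa$, and the margins hold.

\paragraph{Case 2.3: $a_h>\nu+8\kappa$, and every agent has a block.}
Let $j\ne h$ minimize $c_h(W_j)$. If $a_h+2\kappa\le\nu+c_h(W_j)$, then $h$ takes $Z$ in place of her share, and the margins hold.

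Otherwise, let the bundle of $j$ be exactly $Z$. Give $h$ the kernel $W_h\cup W_j$ and the share $\nu-4\kappa$, and give every other agent the share $\nu+4\kappa/(n-2)$. Agent $h$ pays at most $\nu+c_h(W_j)-3\kappa$. This is less than $a_h-\kappa$, and by the choice of $j$ it is at least $3\kappa$ below the cost of each remaining bundle. Every agent $i\notin\{h,j\}$ pays at most $\nu+5\kappa\le a_i-3\kappa$, and the bundles with other blocks cost her at least $\nu-4\kappa+G\kappa$.

\subsubsection*{Case 3: all $a_i>\nu-3n\kappa$, and at least two agents are not loners}

Give each loner her block and the share $\nu-6n\kappa$. Let $N_1$ be the set of the other agents, and let $h_0\in N_1$ minimize $a_i$ over $N_1$. Give $h_0$ the kernel $Z$. Each remaining block is cheap for at least two agents of $N_1$, so we can give it to such an agent other than $h_0$. The other kernels are empty.

For the agents and kernels of $N_1$, let $o_{iv}$ be the cost of kernel $v$ to $i$, reduced by $a_{h_0}$ for the kernel $Z$. If there are exactly two teams and one of them is a singleton $\{u\}$, call $u$ the \emph{outlier}. If the outlier is in $N_1$, add $\lambda^2$ to $o_{uZ}$. All $o_{iv}$ are nonnegative, and each agent's own is at most $\kappa$. Lemma~\ref{lem:money} gives numbers $q_v\in[0,n\kappa]$ and a new assignment. Let $h$ be the agent who now holds $Z$.

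Put $s_v=\rho+q_v$ for the kernels of $N_1$ other than $Z$, and $s_Z=\rho+q_Z-a_{h_0}$. The number $s_Z$ may be negative. Choose $\rho$ so that the shares of all agents sum to $1$ when $s_Z$ is counted as $\max\{0,s_Z\}$. Then
\[
\nu-4n\kappa\ <\ \rho\ \le\ \nu+6n^2\kappa .
\]
Indeed, if $\rho\le\nu-4n\kappa$, then $s_Z<0$ and the other $n-1$ shares are below $\nu$. If $\rho>\nu+6n^2\kappa$, those $n-1$ shares already sum to more than $1$.

Take $a_i+s_Z$ as the planned cost of $h$'s bundle to $i$. A loner plans to pay at most $\nu-6n\kappa+\kappa$, and any other agent at most $\rho+(n+1)\kappa$. We obtain the following facts.
\begin{itemize}
\item All shares other than $s_Z$ are at least $\nu-6n\kappa\ge1/(2n)$.
\item A bundle with a block that is not cheap for $i$ costs her at least $\kappa$ more than her own.
\item Nobody envies a bundle other than that of $h$.
\item Each $i\ne h$ plans to pay at most $a_i+\max\{s_Z,-\kappa\}$, plus $\lambda^2$ if she is the outlier.
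\item If $h$ is the outlier, she prefers her bundle to every other by at least $\lambda^2$.
\end{itemize}

\paragraph{Case 3.1: $N\setminus\{h\}$ meets at least two teams.}
If $s_Z\ge\lambda$, the plan is $\lambda$-good. The only possible envy is that of the outlier, which is at most $\lambda^2$ and is not directed at a teammate.

If $s_Z<\lambda$, set $h$ aside and divide $\max\{0,s_Z\}$ equally among the other agents. Their plan is $\frac1{2n}$-good. By Proposition~\ref{prop:plan}, each $i\ne h$ pays at most $a_i+3\lambda+25\gamma-25\lambda<a_i$.

\paragraph{Case 3.2: $N\setminus\{h\}$ lies in one team, and $s_Z\le-\lambda^3$.}
Set $h$ aside. The plan of the other agents is $\frac1{2n}$-good, and none of them is an outlier. Each $i\ne h$ pays at most $a_i-\lambda^3+25\gamma\le a_i$.

\paragraph{Case 3.3: $h$ is the outlier, and $s_Z>-\lambda^3$.}
Give $h$ the share $s_Z+2\lambda^3$, and lower all other shares equally to restore the sum. They fall by at most $2\lambda^3$. Since $4\lambda^3\le\lambda^2$, the resulting plan for $N$ is envy-free and $\lambda^3$-good.

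\paragraph{Case 3.4: there is only one team, and $s_Z>-\lambda^3$.}
The planned costs are envy-free. Give the bundle of $h$ the share $\max\{0,s_Z\}$ and the credit $\max\{0,-s_Z\}$. Round the pool by Lemma~\ref{lem:round}, and apply Proposition~\ref{prop:team} with $I=N$ and $J=\emptyset$.

If the final credit is zero, outcomes (a) and (b) give the two theorems. Otherwise, the bundle with the credit contains at most $|Z|+B$ chores. Its holder is the exception, and in outcome (a) she also takes the left-out chores. Removing the credit only raises the cost of this bundle, so the guarantees of the other agents hold for the true costs.

\medskip
These cases cover all possibilities, which proves Theorems~\ref{thm:efx} and~\ref{thm:tefx}.\qed

\section{Conclusion and Future Work}

For additive costs, we have shown the following.
\begin{enumerate}
\item All chores can be allocated so that $n-1$ agents are exactly EFX and the last one is EF$K$X, where $K$ depends only on $n$.
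\item All chores can be allocated so that tEFX fails for at most one agent, who holds at most $K$ chores.
\item A tEFX allocation exists for $R$-ratio-bounded costs once there are $\mathrm{poly}(n,R)$ chores, although an EFX allocation need not exist.
\end{enumerate}

These results do not decide whether every additive instance has a tEFX allocation, even for three agents. In our proof, the obstacle is the bundle that holds the large chores. An intermediate question is whether all agents can be made $k$-satisfied for some $k$ that depends only on $n$.

Our bound on $K$ is exponential, and we have not studied running times. It would be interesting to obtain a polynomial or constant bound. It would also be interesting to allow one agent an arbitrary monotone cost function, as Yin and Mehta \cite{YM} do for three agents.

\end{document}
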